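# Selecting the Best $k$ Designs in Vector Optimization: A Sharp $\log^* k$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $k$ designs that represent a Pareto front as accurately as possible, when the number of objectives is fixed and preferences are given by a polyhedral ordering cone. For the componentwise order, Diakonikolas and Yannakakis approximated the optimal accuracy within a factor $O(\log^* k)$, and suggested that a constant factor may be attainable in every fixed dimension. We show that it is not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every rational polyhedral ordering cone with at least five objectives, the best polynomial-time ratio is $\log^* k\pm O(1)$, unless NP has randomized algorithms running in time $s^{O(\log\log s)}$ on inputs of size $s$. Five objectives therefore already have the approximation threshold of general asymmetric $k$-center. We also determine what a wider cone buys. If the user accepts a cone widened by a parameter $\eta$, the ratio $\log^*(1/\eta)+O(1)$ is attainable for all $k$, and this too is optimal up to the additive constant.

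## 1 Introduction

In reactor design, vehicle engineering and drug discovery, a multi-objective study often ends with more Pareto optimal designs than anyone can inspect or build. The decision maker asks for a short list of $k$ designs such that every omitted design is nearly dominated by a listed one. The smallest tolerance that makes this true is the error of the list. Finding the list of least error is the *best-$k$ problem*. It is also known as the dual problem for approximate Pareto sets, or as subset selection for the $\epsilon$-indicator.

Approximate domination is not symmetric, so the problem is a special case of asymmetric $k$-center. Diakonikolas and Yannakakis (2009) used this to approximate the optimal error within $O(\log^* k)$, and they obtained a constant factor for three objectives. They pointed out that the hardness of asymmetric $k$-center does not carry over to fixed dimension, and suggested that a constant factor may be attainable for every fixed number of objectives.

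We study this question in the ordering-cone setting of the VOGP algorithm of Korkmaz et al. (2024). VOGP represents each design by a box and compares whole boxes under an ordering cone. Every tolerance is measured along one *accuracy vector*, and the *ordering hardness* of the cone converts box diameters into tolerances. Its analysis separates two kinds of comparison: inclusions between regions, which can be chained at no cost, and shifts along the accuracy vector, which must be paid for.

We use this separation in the discarding phase of our algorithm, where one paid comparison between boxes reduces the front to a size that does not depend on the number of designs. For the lower bound, the designs themselves are boxes. Four objectives record inclusion between planar boxes, and the accuracy vector counts the steps in a chain of inclusions. The main work is to build chains in which every single step has a cheap cover, while a cheap cover of all steps together is hard to find. Our contributions are as follows.

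- We prove that the best-$k$ problem is hard to approximate within $\log^* k-O(1)$ for five or more objectives, under the componentwise order and under every other rational polyhedral ordering cone. This answers the question of Diakonikolas and Yannakakis in the negative.
- We give an algorithm with ratio $\log^* k+O(1)$, so the threshold is determined up to an additive constant.
- We show that widening the cone by $\eta$ gives the ratio $\log^*(1/\eta)+O(1)$ for all $k$, and we prove a matching lower bound.

## 2 Related Work

Papadimitriou and Yannakakis (2000) showed that approximate Pareto sets of polynomial size exist when the number of objectives is fixed. Vassilvitskii and Yannakakis (2005), Koltun and Papadimitriou (2007), and Diakonikolas and Yannakakis (2009) studied how to minimize their size or their error. For explicitly listed designs and two objectives, the best-$k$ problem is solvable exactly (Bringmann et al., 2014). Li et al. (2024) discuss it as the offline form of archiving. Boehmer and Wittmann (2025) prove NP-hardness of exact selection under related measures for three or more objectives.

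For asymmetric $k$-center on $n$ points, Panigrahy and Vishwanathan (1998) gave an $O(\log^* n)$-approximation and Archer (2001) gave an $O(\log^* k)$-approximation. The first and last phases of our algorithm adapt those of Panigrahy and Vishwanathan. Chuzhoy et al. (2005) proved hardness within $\log^* n-O(1)$ by stacking set cover instances in layers. We follow their layered plan. The difficulty is that their product construction has no bound on its dimension.

In geometric covering, Pach and Tardos (2013) obtained unbounded integrality gaps from rectangles defined by digit prefixes, and our rectangles follow the same pattern. Elbassioni et al. (2026) recently ruled out constant factors for hitting boxes in $\mathbb R^3$ and halfspaces in $\mathbb R^6$ with prescribed points. Such results concern the size of a single cover. However large their gap is, the usual reduction turns it into only a factor of two in the error.

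Our reduction also uses a simplified form of the hypergraphs of Dinur et al. (2005), the two-source extractors of Chor and Goldreich (1988), and the dense model method (Green and Tao, 2008; Conlon et al., 2015). The new ingredient is a way of masking one planar instance inside another, so that any number of layers fit in the same plane. Table 1 summarizes the comparison.

**Table 1.** Approximating the optimal error of $k$ among $n$ listed designs.

| Work | Objectives | Ratio attained | Unbounded ratio ruled out | General cones |
|---|---|---|---|---|
| This work | any fixed $M\ge5$ | $\log^*k+O(1)$ | $\log^*k-O(1)$ | Yes |
| Diakonikolas and Yannakakis (2009) | any fixed $M$ | $O(\log^*k)$ | none | No |
| Diakonikolas and Yannakakis (2009) | 3 | $O(1)$ | none | No |
| Bringmann et al. (2014) | 2 | 1 | none | No |
| Chuzhoy et al. (2005) | unbounded | – | $\log^*n-O(1)$ | No |

## 3 Background and problem definition

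We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. The number of applications of $\log$ needed to bring $x$ to at most 1 is $\log^*x$.

### 3.1 Cone order and accuracy vector

Fix a rational polyhedral ordering cone
$$C=\{y\in\mathbb R^M: w_a^\top y\ge0\ \ \forall a\in[N]\},$$
so that $C\cap-C=\{0\}$ and $C$ has nonempty interior. A vector $p$ dominates $q$ if $p-q\in C$. Fix a rational *accuracy vector* $u\in\operatorname{int}C$, and scale the normals so that $w_a^\top u=1$. Implicit constants may depend on $C$ and $u$.

Let $\bar w=\sum_a w_a$. For $\eta\in[0,1]$, the *widened cone* is
$$C_\eta=\{y: (w_a+\eta\bar w)^\top y\ge0\ \ \forall a\in[N]\}.$$
These are dilating cones in the spirit of Henig (1982). We have $C=C_0\subseteq C_\eta$. The cone $C_\eta$ is pointed: if $\pm y\in C_\eta$, then summing over $a$ gives $\bar w^\top y=0$, and hence $y=0$.

The tolerance that $p$ needs in order to dominate $q$ is
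$$\rho_\eta(p,q)=\min\{t\ge0: p+tu-q\in C_\eta\}.$$
It satisfies the triangle inequality. Writing $\rho=\rho_0$, we have
$$\rho_\eta(p,q)\le\rho(p,q)=\max\{0,\ \max_a w_a^\top(q-p)\}.$$
For a set $S$, put $\rho_\eta(S,q)=\min_{p\in S}\rho_\eta(p,q)$, with the value $\infty$ when $S$ is empty.

Let $d=\max_a\|w_a\|_2$. This is the least $t$ for which the unit ball centered at $tu$ lies in $C$. For the accuracy vector chosen by Korkmaz et al. (2024), it equals their ordering hardness $d_C$. The following form of their Lemma 1 is immediate from the Cauchy–Schwarz inequality.

**Lemma 1.** *For all $p,q$, we have $\rho(p,q)\le d\,\|p-q\|_2$.*

### 3.2 The best-$k$ problem

The input consists of a set $P\subset\mathbb Q^M$ of $n$ objective vectors, called designs, an integer $k\ge1$, and a rational $\eta\in[0,1]$.

**Definition 1.** For $S\subseteq P$, let $\operatorname{err}_\eta(S)=\max_{q\in P}\rho_\eta(S,q)$. Let $\operatorname{opt}_k$ be the minimum of $\operatorname{err}_0(S)$ over all $S\subseteq P$ with $|S|\le k$. An algorithm has *ratio* $\alpha$ if it returns $S\subseteq P$ with
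$$|S|\le k\quad\text{and}\quad\operatorname{err}_\eta(S)\le\alpha\operatorname{opt}_k.$$

The case $\eta=0$ is the ordinary problem. For $\eta>0$, the output is judged under the wider cone, and the benchmark is still the optimum under $C$.

**Example 1.** Let $C=\mathbb R^2_+$, $u=(1,1)$ and $p_i=(i,-Ki)$ for $i=0,\dots,n-1$, with $K\ge2$. For $i<j$ we have $\rho(p_i,p_j)=j-i$ and $\rho(p_j,p_i)=K(j-i)$. Each design nearly dominates the next, and the tolerances add up along the chain. Once $\eta\ge1/(K-1)$, the design $p_0$ dominates all the others under $C_\eta$.

**Remark 1.** Take $C=\mathbb R^M_+$, $u=(1,\dots,1)$ and $\eta=0$, and let the coordinates be logarithms of the objective values. Then Definition 1 is the dual problem of Diakonikolas and Yannakakis (2009) for listed designs. Ratio $\alpha$ means achieving the $\alpha$-th power of the optimal multiplicative accuracy.

## 4 Method

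Algorithm 1 guesses the optimal error and rescales it to 1. For each guess it runs three phases, called *identification*, *discarding* and *thinning*.

> **Algorithm 1**
>
> 1. If the Pareto set of $P$ under $C$ has at most $k$ elements, return it.
> 2. For each positive value $\epsilon=\rho(p,q)$ with $p,q\in P$, divide all vectors by $\epsilon$ and run the three phases. Abandon the run if its linear program is infeasible, if a thinning round does not shrink the working set, or if it selects more than $k$ designs.
> 3. Among the completed runs, return the output with the smallest $\operatorname{err}_\eta$ in the original scale.

### 4.1 Identification

Call $v\in P$ *stable* if every $p\in P$ with $\rho(p,v)\le1$ satisfies $\rho(v,p)\le12$. Start with $S=\emptyset$. While some stable $v$ has $\rho(S,v)>13$, add one such $v$ to $S$. The remaining budget and the set of *undecided* designs are then
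$$k'=k-|S|,\qquad A=\{q\in P:\rho(S,q)>24\}.$$

### 4.2 Discarding

This phase places designs in boxes and keeps one design per box. As in VOGP, and in $\epsilon$-PAL before it (Zuluaga et al., 2016), the comparison is pessimistic: a box accounts for a design only if every vector in the box dominates that design within tolerance 1. We use two kinds of boxes.

*Quantile boxes.* By linear programming, find nonnegative weights on $P$, of total at most $k'$, such that $\{p:\rho(p,q)\le1\}$ has weight at least 1 for every $q\in A$. For each $a\in[N]$, scan the distinct values $w_a^\top p$ in increasing order. Place a cut at a value whenever the weight accumulated since the previous cut reaches $1/N$.

The cut points and the open intervals they leave form at most $2Nk'+1$ cells, and each open cell has weight less than $1/N$. A box prescribes one cell for each $a$. Choose one design from each box that meets $P$, and keep those chosen designs that lie in $A$.

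*Grid boxes*, used only if $\eta>0$. Let $Q$ be the Pareto set of $P$ under $C_\eta$. Take a fixed rational grid of cubes with diagonal at most $1/d$. Keep one design of $Q\cap A$ from each cube that meets $Q\cap A$.

The working set $X$ is the smaller of the resulting sets.

### 4.3 Thinning

A *greedy $t$-cover* of $X$ repeatedly selects a design $p\in P$ that maximizes the number of uncovered $q\in X$ with $\rho(p,q)\le t$, until all of $X$ is covered.

While $|X|>4k'$, replace $X$ by the intersection of $A$ with a greedy 1-cover of $X$. Then output $S$ together with a greedy 11-cover of $X$.

## 5 Main theoretical results and analysis

We state the two theorems first, with the convention $1/0=\infty$.

**Theorem 1.** *For every fixed $C$ and $u$, Algorithm 1 runs in polynomial time and has ratio*
$$\log^*\min\{k,1/\eta\}+O(1).$$

The idea is that discarding leaves at most $Bk'$ designs, where $B$ is polynomial in $\min\{k,1/\eta\}$ (Lemma 3). Each thinning round then takes a logarithm of $B$ and costs one unit of tolerance.

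The next theorem is the main result. It shows that these units cannot be saved.

**Theorem 2.** *Let $M\ge5$, and fix any $C$ and $u$ as in Section 3.1.*

*(i) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has constant ratio for $\eta=0$.*

*Moreover, there is a constant $c_0$ such that the following hold unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(s^{O(\log\log s)})$.*

*(ii) No polynomial-time algorithm has ratio $\max\{1,\log^*k-c_0\}$ for $\eta=0$. The same is true with $n$ in place of $k$.*

*(iii) No algorithm running in time polynomial in the input size and $1/\eta$ has ratio $\max\{1,\log^*(1/\eta)-c_0\}$ for all $\eta>0$.*

To prove Theorem 2, we turn a formula into nested layers of planar rectangles. If the formula is satisfiable, a few rectangles of each layer cover the next layer. If it is not, even half of the top layer cannot cover the bottom layer. Adding a layer costs one exponential in a size parameter (Lemma 6), which is what gives the leading constant 1 in front of $\log^*$. Finally, the layers are placed one unit apart along $u$ (Lemma 7).

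**Remark 2.** For $\eta=0$, the order of magnitude in Theorem 1 was known (Archer, 2001; Diakonikolas and Yannakakis, 2009). Theorem 1 supplies the matching leading constant and the dependence on $\eta$.

**Remark 3.** Korkmaz et al. (2024) define coverage without a preferred direction, through the least norm of a vector $v\in C$ with $p+v-q\in C$. By Lemma 1, this quantity lies between $\rho(p,q)/d$ and $\|u\|_2\,\rho(p,q)$. The threshold for that criterion is therefore $\Theta(\log^*k)$ when $M\ge5$.

### 5.1 Proof of Theorem 1

The running time is polynomial, since every thinning round of a surviving run shrinks $X$. If $\operatorname{opt}_k=0$, Step 1 returns an optimal set. Otherwise consider the run with $\epsilon=\operatorname{opt}_k$, rescaled to 1. Fix an optimal set $O$. For each $q\in P$, choose $o(q)\in O$ with $\rho(o(q),q)\le1$. Let
$$O'=\{o\in O:\rho(S,o)>13\}.$$

The first lemma shows that $O'$ fits in the remaining budget and covers the undecided designs several times over.

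**Lemma 2.** *We have $|O'|\le k'$. For every $q\in A$, we have $o(q)\in O'$, and at least six members $o$ of $O'$ satisfy $\rho(o,q)\le11$.*

*Proof.* Each $v\in S$ is stable, so $\rho(v,o(v))\le12$ and $o(v)\notin O'$. If a later $v'\in S$ had $o(v')=o(v)$, then $\rho(v,v')\le13$, contrary to the selection rule. Hence $|O'|\le k-|S|$.

No $o\in O'$ is stable, since otherwise identification would have continued. So some $p$ has $\rho(p,o)\le1$ and $\rho(o,p)>12$. Put $\pi(o)=o(p)$. Then
$$\rho(\pi(o),o)\le2,\qquad \rho(o,\pi(o))>11.$$

Given $q\in A$, let $o_0=o(q)$ and $o_{j+1}=\pi(o_j)$. Inductively, for $j\le5$ we have $\rho(o_j,q)\le2j+1\le11$, so $\rho(S,o_j)>13$ and $o_j\in O'$. If $o_i=o_j$ with $i<j\le5$, then
$$11<\rho(o_i,o_{i+1})=\rho(o_j,o_{i+1})\le2(j-i-1)\le8,$$
a contradiction. Thus $o_0,\dots,o_5$ are distinct. ∎

The next lemma shows that discarding pays the tolerance only once.

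**Lemma 3.** *After discarding, $X\subseteq A$ and $|X|\le Bk'$, where $B=O(\min\{k^N,\eta^{-M}\})$. Every $q\in P$ satisfies $\rho_\eta(X,q)\le1$ or $\rho_\eta(S,q)\le25$.*

*Proof.* If $k'=0$, then $A=\emptyset$ by Lemma 2 and there is nothing to prove. Assume $k'\ge1$.

*Quantile boxes.* The indicator of $O'$ is feasible for the linear program. There are at most $(2Nk'+1)^N=O(k^N)k'$ boxes. Fix $q\in A$. The region
$$\{p:\rho(p,q)\le1\}=\{p:w_a^\top p\ge w_a^\top q-1\ \ \forall a\}$$
has weight at least 1. For each $a$, at most one open cell contains the threshold $w_a^\top q-1$. The designs that fall in any of these cells have total weight less than 1.

Some design in the region therefore avoids all these cells, and its whole box lies in the region. The design $p$ chosen from that box has $\rho(p,q)\le1$. Either $p$ is kept, or $p\notin A$ and $\rho(S,q)\le25$. Designs $q\notin A$ satisfy the claim by definition.

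*Grid boxes.* Every $q\in P$ has some $q'\in Q$ with $\rho_\eta(q',q)=0$. If $q'\notin A$, then $\rho_\eta(S,q)\le24$. Otherwise, by Lemma 1, the design $p$ kept from the cube of $q'$ has $\rho_\eta(p,q)\le\rho(p,q')\le1$.

To count the cubes, let $q\in Q\cap A$ and $y=o(q)-q$. Then $w_a^\top y\ge-1$ for all $a$. If $\bar w^\top y\ge1/\eta$, then $y\in C_\eta\setminus\{0\}$, which contradicts $q\in Q$. Hence
$$-1\le w_a^\top y\le N+1/\eta\qquad\text{for all }a.$$
The normals span $\mathbb R^M$, so $\|y\|_2=O(1/\eta)$. Thus $Q\cap A$ lies in at most $k'$ balls of radius $O(1/\eta)$ centered in $O'$, and it meets $O(k'\eta^{-M})$ cubes. ∎

It remains to analyze thinning. Suppose that $\emptyset\ne X\subseteq A$ and $|X|\le xk'$ with $x\ge1$. Let $(t,b)$ be $(1,1)$ or $(11,6)$. By Lemma 2, each member of $X$ is covered within tolerance $t$ by at least $b$ members of $O'$. In particular, $k'\ge b$.

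Each greedy step therefore covers at least a fraction $b/k'$ of what remains. After $\lceil (k'/b)\ln(bx)\rceil$ steps, at most $k'/b$ designs remain. So the greedy $t$-cover has size at most
$$\frac{k'}{b}\bigl(\ln(bx)+2\bigr).\tag{1}$$

With $b=1$, a round replaces $x$ by $\ln x+2$. This is less than $x$ for $x>4$, and it is at most $\log x$ for $x\ge128$. Two rounds take 128 below 4. Hence there are at most $\log^*B+2$ rounds. With $b=6$ and $x=4$, the bound (1) is at most $k'$, so the output has at most $k$ designs.

By Lemma 3 and induction, after $i$ rounds every $q\in P$ satisfies $\rho_\eta(X,q)\le i+1$ or $\rho_\eta(S,q)\le i+25$. The final cover adds 11 to the first bound. The error is thus at most
$$\log^*B+27\le\log^*\min\{k,1/\eta\}+O(1).\qquad∎$$

### 5.2 Proof of Theorem 2

Throughout, $\varphi$ is a 3-CNF formula of size $s\ge2$. We use the following standard consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

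**Label cover.** Given $\varphi$ and $\tau\in(0,1/2)$, one can construct in time $s^{O(\log(1/\tau))}$ a biregular bipartite graph, an alphabet $\Sigma$ of size $\tau^{-O(1)}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the nodes satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\tau$ of the edges.

The first lemma provides the covering instance for one layer. We include a proof because we need to count uncovered hyperedges, with only one exponential in the loss.

**Lemma 4.** *Given $\varphi$ and an integer $m\ge2$, one can construct in time $s^{m^{O(1)}}$ a set $V$, a nonempty list $E$ of $r$-tuples from $V$, and a number $\delta\in(0,1]$, with $r\le m^{O(1)}$ and $\delta\ge2^{-m^{O(1)}}$, such that:*

*(i) if $\varphi$ is satisfiable, some set of $|V|/m$ vertices meets every tuple;*

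*(ii) otherwise, every $U\subseteq V$ with $|U|\ge|V|/m$ contains all entries of at least $\delta|E|$ tuples.*

*Proof.* Take label cover with $\tau=1/(8m^6)$. The vertices are the pairs $(a,z)$, where $a$ is a left node and $z\in[m]^\Sigma$. Such a vertex *blocks* the label $t$ if $z_t=1$.

A *wedge* is an ordered pair of edges $e=(a,b)$, $e'=(a',b)$, possibly equal. Let $r=2|\Sigma|$. For each wedge, consider the tuples of $|\Sigma|$ vertices at $a$ followed by $|\Sigma|$ vertices at $a'$, with repetitions allowed. List such a tuple in $E$ if, whenever $\pi_e(t)=\pi_{e'}(t')$, its first half blocks $t$ or its second half blocks $t'$. Each wedge contributes at least one and at most $m^{r|\Sigma|}$ tuples.

For (i), take the vertices that block the label of their node in a satisfying labeling.

For (ii), call $a$ *rich* if $U$ contains at least a fraction $1/(2m)$ of the vertices at $a$. At least a fraction $1/(2m)$ of the left nodes are rich. By biregularity and the Cauchy–Schwarz inequality, at least a fraction $1/(4m^2)$ of the wedges have both left ends rich.

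For rich $a$, let $D_a$ be the set of labels blocked by no vertex of $U$ at $a$. Then $(1-1/m)^{|D_a|}\ge1/(2m)$, so $|D_a|\le m\ln(2m)\le m^2$. Say that a wedge with rich ends *agrees* if $\pi_e(D_a)\cap\pi_{e'}(D_{a'})\ne\emptyset$. Let $p$ be the fraction of all wedges that agree.

Label each left node $a$ by a random element of $D_a$. Label each right node $b$ by choosing a random edge $e'=(a',b)$ and applying $\pi_{e'}$ to a fresh random element of $D_{a'}$. Use arbitrary labels where these sets are undefined or empty. The expected fraction of satisfied edges is at least $p/m^4$, so $p\le1/(8m^2)$.

Hence at least a fraction $1/(8m^2)$ of the wedges have rich ends and do not agree. For each of them, choose $|\Sigma|$ vertices of $U$ at $a$ that block all of $\Sigma\setminus D_a$, and do the same at $a'$. This is a listed tuple inside $U$. So $\delta=m^{-r|\Sigma|}/(8m^2)$ suffices. ∎

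For a finite set $\mathcal B$ and a function $F:\mathcal B^2\to\mathbb R$, the cut norm is
$$\|F\|_\square=\max_{f,f':\mathcal B\to[0,1]}\bigl|\mathbb E_{x,y}\,F(x,y)f(x)f'(y)\bigr|,$$
where $x,y$ are independent and uniform. The maximum is attained at indicator functions. The next lemma is a standard dense model statement, proved by the energy argument of Frieze and Kannan (1999).

**Lemma 5.** *Let $0<\lambda<1$ and $0\le F\le\nu$, where $\mathbb E\,\nu=1$ and $\|\nu-1\|_\square\le\lambda4^{-1/\lambda^2}$. Then some $G:\mathcal B^2\to[0,1]$ has $\|F-G\|_\square\le2\lambda$.*

*Proof.* Given a partition of $\mathcal B^2$ into product sets, let $G$ be the conditional expectation of $F/\nu$ under the probability measure with density $\nu$. Set $G=0$ on null cells. Start with one cell.

If a product set witnesses $\|F-\nu G\|_\square>\lambda$, split each cell into at most four along the two factors of that set. By the Cauchy–Schwarz inequality and orthogonality, this raises $\mathbb E\,\nu G^2\in[0,1]$ by more than $\lambda^2$. The process therefore ends with at most $4^{1/\lambda^2}$ cells and $\|F-\nu G\|_\square\le\lambda$. Summing over the cells gives $\|(\nu-1)G\|_\square\le\lambda$. ∎

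We now define the layered instances. Let $c$ be a sufficiently large absolute integer, and put
$$m_0=32,\qquad m_{h+1}=2^{m_h^c},\qquad T_h=2^{-h-5}m_h,\qquad \theta_h=\tfrac12+2^{-h-2}.$$

A *rectangle of resolution $g$* is a pair $(\alpha,\beta)$ of binary strings of length at most $g$. It stands for the set of points $(x,y)\in\{0,1\}^g\times\{0,1\}^g$ such that $x$ starts with $\alpha$ and $y$ starts with $\beta$. When strings are read as integers, this is an axis-parallel box.

**Definition 2.** A *tower of height $h$* is a sequence of nonempty lists $\mathcal L_0,\dots,\mathcal L_h$ of rectangles, with repetitions counted. Every member of $\mathcal L_{i+1}$ must lie in a member of $\mathcal L_i$, the members of $\mathcal L_h$ must be single points, and $|\mathcal L_h|\le T_h|\mathcal L_0|$.

- The tower is *cheap* if, for each $i<h$, there is $\mathcal O_i\subseteq\mathcal L_i$ with $|\mathcal O_i|\le2^{-i-5}|\mathcal L_0|$ such that every member of $\mathcal L_{i+1}$ lies in a member of $\mathcal O_i$.
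- The tower is *robust* if every $\mathcal K\subseteq\mathcal L_0$ with $|\mathcal K|\le\theta_h|\mathcal L_0|$ leaves at least a fraction $1/T_h$ of $\mathcal L_h$ uncovered.

A single point of resolution 0 is a tower of height 0 that is both cheap and robust.

The next lemma adds a layer. It lays many copies of the old tower across one another, and samples points that lie in $r$ copies whose labels form a tuple of Lemma 4. The label of a copy and the position of the point inside it are encoded jointly in the two coordinates. Any other copy through the point sees only one half of this encoding, which prevents the copies from coordinating their choices.

**Lemma 6.** *Given $\varphi$ and a tower of height $h$ and resolution $g\le m_h\log s$, one can construct a random tower $\mathcal L'_0,\dots,\mathcal L'_{h+1}$ of resolution at most $m_{h+1}\log s$. It has $|\mathcal L'_i|=Z|\mathcal L_i|$ for $i\le h$, where $32\le Z\le s^{O(m_{h+1})}$. The time is polynomial in $s^{m_{h+1}}$ and the size of the old tower. Moreover:*

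*(i) if $\varphi$ is satisfiable and the old tower is cheap, the new tower is cheap;*

*(ii) if $\varphi$ is unsatisfiable and the old tower is robust, the new tower is robust with probability at least $1-e^{-2|\mathcal L'_0|}$.*

*Proof.* Apply Lemma 4 with $m=m_h$, and set
$$\gamma=\tfrac14\delta m^{-r-1},\qquad \ell=\lceil r^2/\gamma\rceil,\qquad \lambda=\gamma/(2\ell).$$
The numbers $1/\gamma$, $\ell$ and $1/\lambda$ are at most $2^{m^{O(1)}}$, with constants independent of $c$. For large $c$ we therefore have $\gamma T_{h+1}\ge12$.

*Step 1: the encoding.* Identify $V\cup\{\bot\}$ with a subset of $\Lambda=\{0,1\}^{\lceil\log(|V|+1)\rceil}$. Let $\Omega=\Lambda\times\{0,1\}^g\times\{0,1\}^g$, a group under bitwise addition $\oplus$. Let $\mathbb F$ be the smallest field of characteristic two with
$$|\Omega|\,|\mathbb F|^{-1/2}\le\lambda4^{-1/\lambda^2}.$$
Write its elements as binary strings, and let $\operatorname{pr}:\mathbb F\to\Omega$ be truncation. For $X=(X',X'')$ and $Y=(Y',Y'')$ in $\mathbb F^2$, put
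$$\psi(X,Y)=\operatorname{pr}(X'Y'+X''+Y'').$$
A *block* is an element of $\mathcal B=\mathbb F^2\times\{0,1\}^g$. For blocks $x=(X,\xi)$ and $y=(Y,\zeta)$, put
$$\Psi(x,y)=\psi(X,Y)\oplus(0,\xi,\zeta).$$
We read a value of $\Psi$ as a pair $(v,b)$, with a label $v\in\Lambda$ and a point $b$ of the old grid.

All fibers of $\psi$ have equal size, and so do all fibers of $\Psi$. Thus $\nu_\omega=|\Omega|\,\mathbf 1[\Psi=\omega]$ has mean 1 for each $\omega\in\Omega$.

For a nontrivial character $\chi$ of $\Omega$, the function $\chi\circ\Psi$ equals $\chi(\operatorname{pr}(X'Y'))$ times a sign depending on $x$ and a sign depending on $y$. The matrix $\chi(\operatorname{pr}(X'Y'))$, indexed by $X',Y'\in\mathbb F$, has orthogonal $\pm1$ rows. Hence $\|\chi\circ\Psi\|_\square\le|\mathbb F|^{-1/2}$. Expanding $\nu_\omega$ in characters gives
$$\|\nu_\omega-1\|_\square\le\lambda4^{-1/\lambda^2}.\tag{2}$$

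*Step 2: the copies.* A point of the new grid is a pair of concatenations of $\ell$ blocks, written in opposite orders:
$$\mathbf x=x_1x_2\cdots x_\ell,\qquad \mathbf y=y_\ell\cdots y_2y_1.$$
The new resolution is
$$g'=\ell(2\log|\mathbb F|+g)\le2^{m^{O(1)}}\log s\le m_{h+1}\log s.$$

A *copy* is specified by a level $j\in[\ell]$, blocks $x_1,\dots,x_{j-1}$ and $y_{j+1},\dots,y_\ell$, and a pair $X,Y\in\mathbb F^2$ such that $\psi(X,Y)=(v,\sigma,\sigma')$ with $v\in V$. Its label is $v$. It maps an old rectangle $(\alpha,\beta)$ to
$$\bigl(x_1\cdots x_{j-1}\,X\,(\alpha\oplus\sigma),\ \ y_\ell\cdots y_{j+1}\,Y\,(\beta\oplus\sigma')\bigr),$$
where $\sigma,\sigma'$ are truncated to the lengths of $\alpha,\beta$. This map preserves inclusion.

For $i\le h$, let $\mathcal L'_i$ consist of the images of $\mathcal L_i$ under all copies. Each pair $(j,v)$ has the same number of copies. Their total number $Z$ satisfies $32\le|V|\le Z\le\ell4^{g'}$.

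The following property is immediate from the definitions.

> (∗) Suppose that $\Psi(x_j,y_j)=(v,b)$. If $v\notin V$, then $(\mathbf x,\mathbf y)$ lies in no copy of level $j$. If $v\in V$, it lies in exactly one. That copy has label $v$, and its image of an old rectangle $R$ contains $(\mathbf x,\mathbf y)$ if and only if $b\in R$.

*Step 3: the new layer.* Sample a point as follows. Choose independently and uniformly a point $b\in\mathcal L_h$, a tuple $(v_1,\dots,v_r)\in E$, and a sequence of distinct levels $j_1,\dots,j_r$. Put $\omega_{j_t}=(v_t,b)$ for $t\in[r]$, and $\omega_j=(\bot,b)$ at all other levels. Then choose each pair $(x_j,y_j)$ independently and uniformly from $\Psi^{-1}(\omega_j)$.

Let $\mathcal L'_{h+1}$ consist of $T_{h+1}|\mathcal L'_0|$ independent samples. By (∗), each sample lies in the images of $b$ under copies with labels $v_1,\dots,v_r$. So the result is a tower.

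*Step 4: proof of (i).* For $i<h$, take the images of $\mathcal O_i$ under all copies. For $i=h$, take the images of all of $\mathcal L_h$ under the copies whose labels belong to the set in Lemma 4(i). These cover $\mathcal L'_{h+1}$, and their number is
$$Z|\mathcal L_h|/m\le2^{-h-5}|\mathcal L'_0|.$$

*Step 5: decoupling the levels.* For (ii), fix $\mathcal K\subseteq\mathcal L'_0$ with $|\mathcal K|\le\theta_{h+1}|\mathcal L'_0|$. Let $I_j(\mathbf x,\mathbf y)$ indicate that no member of $\mathcal K$ from a copy of level $j$ contains $(\mathbf x,\mathbf y)$. Put
$$F_{j,\omega}=\nu_\omega(x_j,y_j)\,I_j.$$
Both functions depend only on $x_1,\dots,x_j$ and $y_j,\dots,y_\ell$. Given $\omega_1,\dots,\omega_\ell$, a sample is uncovered with probability $\mathbb E\prod_jF_{j,\omega_j}$, where $(\mathbf x,\mathbf y)$ is now uniform.

For each $j$ and $\omega$, and each value of $x_1,\dots,x_{j-1},y_{j+1},\dots,y_\ell$, apply Lemma 5 and (2) to $F_{j,\omega}$ as a function of $(x_j,y_j)$. This defines a function $G_{j,\omega}$ with values in $[0,1]$, depending on the same variables as $F_{j,\omega}$. If $\omega$ has label $\bot$, then $F_{j,\omega}=\nu_\omega$ by (∗), and we take $G_{j,\omega}=1$. We claim that
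$$\Bigl|\mathbb E\prod_jF_{j,\omega_j}-\mathbb E\prod_jG_{j,\omega_j}\Bigr|\le2\ell\lambda=\gamma.\tag{3}$$

The difference is the sum over $j$ of
$$\mathbb E\Bigl[\ \prod_{i<j}G_{i,\omega_i}\cdot(F_{j,\omega_j}-G_{j,\omega_j})\cdot\prod_{i>j}I_i\cdot\prod_{i>j}\nu_{\omega_i}(x_i,y_i)\Bigr].$$
Fix all blocks other than $x_j$ and $y_j$. The first product does not depend on $x_j$, and the product of the $I_i$ does not depend on $y_j$. Both take values in $[0,1]$, and the last product is constant. So the average over $(x_j,y_j)$ is at most $2\lambda\prod_{i>j}\nu_{\omega_i}(x_i,y_i)$ in absolute value. This bound has mean $2\lambda$, which proves (3).

*Step 6: counting uncovered points.* Call a copy *light* if $\mathcal K$ contains at most a fraction $\theta_h$ of its images of $\mathcal L_0$. The fraction of light copies is at least $1-\theta_{h+1}/\theta_h\ge2^{-h-3}$. By robustness, the rectangles selected in a light copy miss at least a fraction $1/T_h$ of its images of $\mathcal L_h$.

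Choose $j\in[\ell]$, $v\in V$ and $b\in\mathcal L_h$ uniformly, and condition a uniform point on $\Psi(x_j,y_j)=(v,b)$. Each pair $(X,Y)$ with label $v$ has exactly one completion $(\xi,\zeta)$ that gives $b$. Hence the copy at level $j$ is uniform among all copies and independent of $b$. By (∗),
$$\mathbb E_{j,v,b}\,\mathbb E\,F_{j,(v,b)}\ge2^{-h-3}/T_h=4/m.$$

Define $\bar G(v)=\mathbb E_j\,G_{j,(v,b)}(\mathbf x,\mathbf y)$, which also depends on $(\mathbf x,\mathbf y,b)$. The cut norm controls means and $2\lambda\le1/m$, so the overall mean of $\bar G$ is at least $3/m$. With probability at least $1/m$ over $(\mathbf x,\mathbf y,b)$, we therefore have $\mathbb E_v\bar G(v)\ge2/m$. In that event the set $U=\{v:\bar G(v)\ge1/m\}$ has at least $|V|/m$ elements. The tuple is independent of $(\mathbf x,\mathbf y,b)$, so Lemma 4(ii) gives
$$\mathbb E_{\mathbf x,\mathbf y,b}\ \mathbb E_{(v_1,\dots,v_r)\in E}\ \prod_{t=1}^r\bar G(v_t)\ \ge\ \frac1m\cdot\delta\cdot m^{-r}=4\gamma.\tag{4}$$

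The left side of (4) is the mean of $\prod_tG_{j_t,(v_t,b)}$ over independent levels $j_1,\dots,j_r$. Conditioning these levels to be distinct lowers the mean by at most $r^2/\ell\le\gamma$. Together with (3), this shows that a sample is uncovered with probability at least $2\gamma$.

By the Chernoff bound, less than a fraction $\gamma$ of the samples are uncovered with probability at most
$$\exp(-\gamma T_{h+1}|\mathcal L'_0|/4)\le e^{-3|\mathcal L'_0|}.$$
There are at most $2^{|\mathcal L'_0|}$ choices of $\mathcal K$, and $\gamma\ge1/T_{h+1}$. A union bound proves (ii). ∎

The last lemma reproduces the componentwise order on a finite grid inside any cone, with the accuracy vector as the last axis.

**Lemma 7.** *For each integer $L\ge2$, one can compute a rational linear map $J$ with entries of magnitude $L^{O(1)}$, and a rational $\eta_0\in(0,1]$ with $1/\eta_0\le L^{O(1)}$, such that $Je_M=u$ and*
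$$Jz\in C_\eta\iff z\ge0$$
*for all $z\in\mathbb Z^M\cap[-L,L]^M$ and all $\eta\in[0,\eta_0]$.*

*Proof.* Fix faces $\{0\}=\Phi_0\subset\Phi_1\subset\dots\subset\Phi_M=C$ with $\dim\Phi_i=i$. Choose integer vectors $f_i\in\Phi_i\setminus\Phi_{i-1}$ for $i<M$, and let $f_M=u$. A face is cut out by the constraints that are tight on it. So for each $i$, some normal $w_{a_i}$ vanishes on $\Phi_{i-1}$ and is positive on $f_i$. Put
$$Jz=\sum_{i=1}^M(KL)^{M-i}z_if_i,$$
where $K$ is a large integer depending only on these choices.

If $z\ge0$, then $Jz\in C\subseteq C_\eta$. If $z_i\le-1$, then
$$w_{a_i}^\top Jz\le(KL)^{M-i}\Bigl(-w_{a_i}^\top f_i+\frac1K\sum_{j>i}w_{a_i}^\top f_j\Bigr)\le-\tfrac12w_{a_i}^\top f_i.$$
Also $|\bar w^\top Jz|=O(L^M)$. Taking $\eta_0$ to be a small constant times $L^{-M}$ gives $(w_{a_i}+\eta\bar w)^\top Jz<0$. ∎

We can now finish the proof of Theorem 2. Given $h\ge1$, apply Lemma 6 $h$ times, starting from a single point. This takes time $s^{O(m_h)}$. If $\varphi$ is satisfiable, the resulting tower is cheap. Otherwise it is robust with probability at least $1-\sum_{i\ge1}e^{-2\cdot32^i}>0.99$.

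Add a *root*, namely the whole grid, as the only member of a layer $\mathcal L_{-1}$. To a rectangle $R=[x^-,x^+]\times[y^-,y^+]$ in $\mathcal L_i$, assign the design
$$p(R,i)=J\,(-x^-,\ x^+,\ -y^-,\ y^+,\ 0,\dots,0,\ i).$$
This is where $M\ge5$ is used. The map $J$ comes from Lemma 7 with $L=2^g+2h+1$, where $g$ is the final resolution. For integers $0\le t\le h$ and for $\eta\le\eta_0$, that lemma gives
$$\rho_\eta\bigl(p(R,i),p(R',i')\bigr)\le t\iff R'\subseteq R\ \text{ and }\ i'-i\le t.\tag{5}$$

Let $P$ be the set of these designs, and let $k=\lfloor|\mathcal L_0|/2\rfloor$. The numbers $n$, $k$ and $1/\eta_0$, and the magnitudes of all coordinates, are at most $s^{O(m_h)}$.

If the tower is cheap, select the root and the members of $\mathcal O_0,\dots,\mathcal O_{h-1}$. These are at most $1+|\mathcal L_0|/16\le k$ designs. By (5), $\operatorname{opt}_k\le1$.

If the tower is robust, suppose that $|S|\le k$ and $\operatorname{err}_\eta(S)\le h$ for some $\eta\le\eta_0$. By (5), the root covers no design of layer $h$ within tolerance $h$. Every point of $\mathcal L_h$ therefore lies in the rectangle of a non-root member of $S$. Each such rectangle lies in a member of $\mathcal L_0$. So at most $|\mathcal L_0|/2$ members of $\mathcal L_0$ cover $\mathcal L_h$, which contradicts robustness.

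Consequently, an algorithm with ratio at most $h$ on this instance, for $\eta=0$ or for $\eta=\eta_0$, decides satisfiability with bounded error: accept when its output has error at most $h$. For constant $h$ the reduction takes polynomial time, which proves (i).

For (ii) and (iii), put $a_h=m_h^{2c}$. Then $a_{h+1}=2^{2cm_h^c}\le2^{a_h}$, so $\log^*m_h\le h+O(1)$. For large $s$, choose the largest $h$ with $m_h\le\log\log s$. Then $h\ge\log^*s-O(1)$, and the reduction takes time $s^{O(\log\log s)}$. Each of $\log^*k$, $\log^*n$ and $\log^*(1/\eta_0)$ is at most $\log^*s+O(1)\le h+c_0$. The ratios in (ii) and (iii) are thus at most $h$, and the proof is complete. ∎

**Remark 4.** For the componentwise order, the designs above have integer coordinates $y_j$ of magnitude $s^{O(m_h)}$. The objective values $2^{y_j}$ then have $s^{O(m_h)}$ bits. Hence parts (i) and (ii) also hold in the multiplicative formulation of Remark 1.

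## 6 Conclusion

For five or more objectives and any rational polyhedral ordering cone, the error of the best $k$ designs can be approximated within $\log^*k+O(1)$. Under the stated complexity assumption, it cannot be approximated within $\log^*k-O(1)$. Fixing the dimension therefore does not remove the accumulation of tolerances along chains of eliminations. Widening the cone by a fixed $\eta$ does, and the ratio becomes $\log^*(1/\eta)+O(1)$.

The results have limitations. The reduction is randomized, and its constants make the lower bound purely asymptotic. It does not address four objectives or nonpolyhedral cones such as the ice cream cone. It would be interesting to obtain the same additive threshold by a deterministic reduction, and to determine the threshold for smooth cones.

## References

Archer, A. (2001). Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem. *IPCO*.

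Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM, 45*(3).

Boehmer, N., & Wittmann, M. T. (2025). Picking a representative set of solutions in multiobjective optimization: Axioms, algorithms, and experiments. arXiv:2511.10716.

Bringmann, K., Friedrich, T., & Klitzke, P. (2014). Two-dimensional subset selection for hypervolume and epsilon-indicator. *GECCO*.

Chor, B., & Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing, 17*(2).

Chuzhoy, J., Guha, S., Halperin, E., Khanna, S., Kortsarz, G., Krauthgamer, R., & Naor, J. (2005). Asymmetric $k$-center is $\log^*n$-hard to approximate. *Journal of the ACM, 52*(4).

Conlon, D., Fox, J., & Zhao, Y. (2015). A relative Szemerédi theorem. *Geometric and Functional Analysis, 25*.

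Diakonikolas, I., & Yannakakis, M. (2009). Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM Journal on Computing, 39*(4). arXiv:0805.2646.

Dinur, I., Guruswami, V., Khot, S., & Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing, 34*(5).

Elbassioni, K., Gajjala, R., & Ray, S. (2026). Tight approximation thresholds for geometric stabbing. arXiv:2607.28062.

Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM, 45*(4).

Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica, 19*(2).

Green, B., & Tao, T. (2008). The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics, 167*(2).

Henig, M. I. (1982). Proper efficiency with respect to cones. *Journal of Optimization Theory and Applications, 36*.

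Koltun, V., & Papadimitriou, C. H. (2007). Approximately dominating representatives. *Theoretical Computer Science, 371*(3).

Korkmaz, İ. O., Yıldırım, Y. C., Ararat, Ç., & Tekin, C. (2024). Vector optimization with Gaussian process bandits. arXiv:2412.02484.

Li, M., López-Ibáñez, M., & Yao, X. (2024). Multi-objective archiving. *IEEE Transactions on Evolutionary Computation, 28*(3). arXiv:2303.09685.

Pach, J., & Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society, 26*(3). arXiv:1012.1240.

Panigrahy, R., & Vishwanathan, S. (1998). An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *Journal of Algorithms, 27*(2).

Papadimitriou, C. H., & Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. *FOCS*.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing, 27*(3).

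Vassilvitskii, S., & Yannakakis, M. (2005). Efficiently computing succinct trade-off curves. *Theoretical Computer Science, 348*(2–3).

Zuluaga, M., Krause, A., & Püschel, M. (2016). $\epsilon$-PAL: An active learning approach to the multi-objective optimization problem. *Journal of Machine Learning Research, 17*(104).
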